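\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\MC}{\operatorname{MC}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\round}{\operatorname{Round}}
\newcommand{\FB}{\textup{FeatureBoost}}
\newcommand{\finit}{f_{\mathrm{init}}}
\newcommand{\mem}{\1_{\mathrm{mem}}}
\newcommand{\dec}{\1_{\mathrm{dec}}}

\title{The Price of Precision in Augmented Feature Boosting}
\author{Claude}
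\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Augmented feature boosting builds a multicalibrated predictor by passing each round's prediction to the next round as a feature, and it discretizes only once, at the end. Globus-Harris and Livni Navon ask whether avoiding discretization can save samples, and prove a bound for this algorithm that is $\tilde O(\eps^{-10})$ for decision trees. We determine the algorithm's sample complexity for binned additive updates and polynomially many tests. It is $\tilde\Theta(\eps^{-7})$ when an update may change every prediction bin, and $\tilde\Theta(\eps^{-8})$ when it may change only one. If predictions are rounded to $p$ bits after each round, both become $\tilde\Theta(p\,\eps^{-5})$, for every $p$ from polylogarithmic up to the number of rounds. Omitting the rounding therefore multiplies the sample complexity by the number of rounds. These lower bounds hold for binary labels, an exact least-squares oracle, and every stopping threshold. For decision trees we improve $\tilde O(\eps^{-10})$ to $\tilde O(\eps^{-7})$, which is optimal in the approximate-oracle model of the original bound.
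\end{abstract}

\section{Introduction}

A predictor $f$ is \emph{multicalibrated} \cite{hkrr} with respect to a class of tests $\cB$ if no test correlates with its residual on its level sets:
\[
\E\left[b(x)(y-f(x))\mid f(x)=v\right]\approx 0\qquad\text{for all } b\in\cB .
\]
Boosting algorithms reach this goal by repeatedly repairing violations, and they usually round the predictor after every repair \cite{hkrr,lsboost}. Following Tax et al.~\cite{tax}, Globus-Harris and Livni Navon \cite{gl} analyze an algorithm, \FB, that omits this rounding. Each round calls a squared-error oracle on functions of $(x,f(x))$, and only the output is discretized.

One motivation in \cite{gl} is the hope of using fewer samples. The bound proved there does not deliver a saving, since it is quadratic in both the number of rounds and the size of an update. But it is a uniform convergence bound over every predictor that any sequence of updates could produce. The algorithm takes greedy least-squares steps, and might never approach the bad members of that class. So we ask:

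\begin{center}
\textit{How many samples does \FB\ itself need, and how does this depend on the rounding it omits?}
\end{center}

\subsection{Our results}

We study updates $u\mapsto u+\theta_{k(u)}b(x)$, where $k(u)$ is the bin of the current prediction $u$ among $K$ equal bins, and at most $m$ of the coefficients $\theta_k$ are nonzero. The case $m=1$ is the smallest class containing the interval updates of \cite[Section 5.2]{gl}. The case $m=K$ is the class in their explicit sample bound \cite[Section 7.5]{gl}. We let the algorithm keep $p$ bits of each prediction, so that $p=\infty$ is \FB\ itself. For target error $\eps$, put
\begin{equation}\label{eq:nstar}
T_*=\frac{K}{m\eps^2},\qquad \bar p=\min\{p,T_*\},\qquad n_*=\frac{K\bar p}{\eps^4}.
\end{equation}
The algorithm is run for $O(T_*)$ rounds. By its sample complexity we mean the least $n_0$ such that, for every $n\ge n_0$ and every instance, it has error at most $\eps$ with probability at least $2/3$.

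Our main result is that the sample complexity is $\tilde\Theta(n_*)$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). This holds for classes of polynomially many tests, all $4/\eps\le K\le\eps^{-10}$, all $m$, and all $p\in[\operatorname{polylog}K,\,T_*]\cup\{\infty\}$. At $K=\lceil4/\eps\rceil$ it says the following.
\begin{itemize}
\item If predictions are rounded to $p$ bits, the sample complexity is $\tilde\Theta(p\,\eps^{-5})$ for every $m$.
\item If they are not rounded and $m=K$, it is $\tilde\Theta(\eps^{-7})$.
\item If they are not rounded and $m=1$, it is $\tilde\Theta(\eps^{-8})$. In general it is $\tilde\Theta(\eps^{-8}/m)$, so within this family a richer update class needs \emph{fewer} samples.
\end{itemize}

The lower bound is the main contribution. It gives a single instance, with binary labels, on which every accepted iterate of the exact greedy algorithm has error above $\eps$. Neither tuning the threshold nor stopping early on a validation set helps. On this instance each least-squares coefficient records many label sums in its low-order digits. Later rounds use the bin boundaries to read those digits back, and the algorithm then fits the noise that they reveal.

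We also treat the decision-tree setting of \cite{gl}. For depth $\ell$ and dimension $q$ with $q2^\ell=O(1/\eps)$, their bound is $\tilde O(\eps^{-10})$. We improve it to $\tilde O(\eps^{-7})$, and show that no smaller exponent is possible under their hypotheses (Theorem~\ref{thm:trees}).

\subsection{Related works}

The closest work is \cite{gl}. Besides the upper bound, it gives a class of finite pseudodimension whose self-composition has infinite pseudodimension. That example has an update which reads arbitrary digits of its input, and it concerns the class rather than a run of the algorithm. Haimovich et al.~\cite{haimovich} prove population error $\tilde O(n^{-1/6})$ for a related method with log loss and Lipschitz weak learners. Their covering bound is also quadratic in the number of rounds, and they do not claim that it is tight. We know of no earlier lower bound separating rounded from unrounded multicalibration boosting.

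The minimax sample complexity over all algorithms is $\tilde\Theta(\eps^{-3})$ \cite{collina}, and deterministic predictors attain it \cite{noarov}. Okoroafor \cite{okoroafor} studies the sample complexity of multicalibration with an ERM oracle. Our lower bounds concern one algorithm, which is why they can exceed the minimax rate.

Several of our ingredients are known. Bit extraction, and the layer-by-layer counting in our upper bound, come from the VC theory of neural networks \cite{bmm,bhlm}. Rounding as a way to limit overfitting is familiar from adaptive data analysis \cite{dwork}. Abbe et al.~\cite{abbe} show that sufficiently precise empirical gradients reveal individual examples. Lower bounds for gradient descent in \cite{ssk,livni} make the iterates encode and later decode the sample. The new step here is to make greedy, clipped least squares over a fixed list of tests carry out such a computation, using its full capacity up to logarithms.

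\section{Preliminaries}

Let $\cD$ be a distribution on $\cX\times[0,1]$ and $D\sim\cD^n$ a sample. We write $L_D(f)=\E_D[(f(x)-y)^2]$. Tests are functions $b:\cX\to[-1,1]$. The bins are $[0,1/K),\dots,[(K-1)/K,1]$, and $k(u)$ is the index of the bin containing $u$. The notations $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide polylogarithmic factors.

\begin{definition}[Discretization and multicalibration error]
A discretization of $f:\cX\to[0,1]$ is a predictor $\bar f(x)=v_{k(f(x))}$, where $v_k$ is a point of the $k$th bin. Its multicalibration error is
\[
\MC(\bar f)=\sup_{b\in\cB}\sum_{k=1}^K\left|\E_{\cD}\left[b(x)(y-v_k)\1(\bar f(x)=v_k)\right]\right|.
\]
\end{definition}

In \cite{gl}, $v_k$ is the mean of $f$ on the bin. All our bounds hold for every choice of the $v_k$. We will use one result on sign patterns.

\begin{theorem}[Warren's bound; see \cite{gj}]\label{thm:warren}
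A list of $W$ real polynomials of degree at most $2$ in $d\ge1$ variables takes at most $(16eW)^d$ sign patterns in $\{-,0,+\}^W$.
\end{theorem}

\section{Augmented Feature Boosting at Precision $p$}

Let $\clip$ be the projection onto $[0,1]$. Let $\round_p$ round to the nearest multiple of $2^{-p}$, with a fixed rule for ties. Let $\round_\infty$ be the identity, and put $2^{-\infty}=0$.

\begin{definition}[The update class $\cA_m$]
An update is a pair $(b,\theta)$, where $b\in\cB$ and $\theta\in\R^K$ has at most $m$ nonzero entries. It maps $f$ to
\[
f^{b,\theta}(x)=\clip\left(f(x)+\theta_{k(f(x))}\,b(x)\right).
\]
Its \emph{gain} is $L_D(f)-L_D(f^{b,\theta})$. A $\tau$-approximate oracle returns an update whose gain is within $\tau$ of the supremum. An \emph{exact} oracle returns a maximizer.
\end{definition}

\begin{definition}[$\FB_p$]
Fix $\finit:\cX\to[0,1]$ and $0\le\tau<\alpha$. Set $f_0=\round_p(\finit)$. In round $t=1,2,\dots$, call a $\tau$-approximate oracle at $f_{t-1}$ to get $(b,\theta)$, and set $f_t=\round_p(f_{t-1}^{b,\theta})$. Accept $f_t$ if $L_D(f_{t-1})-L_D(f_t)\ge\alpha-\tau$. Otherwise stop and output $f_{t-1}$.
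\end{definition}

For $p=\infty$ this is Algorithm 1 of \cite{gl}. The next lemma is their in-sample argument, combined with the Cauchy--Schwarz inequality.

\begin{lemma}[$\FB_p$ halts and is multicalibrated in sample]\label{lem:insample}
At most $1/(\alpha-\tau)$ updates are accepted, and the output $f$ satisfies, for every $b\in\cB$,
\[
\sum_k\left|\E_D\left[b(x)(y-f(x))\1(k(f(x))=k)\right]\right|\le\sqrt{\lceil K/m\rceil(\alpha+2^{-p})}.
\]
\end{lemma}

\begin{proof}
The loss lies in $[0,1]$, which bounds the number of updates. Rounding changes the loss by at most $2^{-p}$, so no update at $f$ gains more than $\alpha+2^{-p}$. Let $c_k$ be the $k$th expectation above and $w_k=\E_D[b(x)^2\1(k(f(x))=k)]$. Bins with $w_k=0$ can be ignored. Taking $\theta_k=c_k/w_k$ on a set $I$ of at most $m$ bins gains at least $\sum_{k\in I}c_k^2/w_k$, because clipping can only help. Hence $\sum_kc_k^2/w_k\le\lceil K/m\rceil(\alpha+2^{-p})$. Now apply Cauchy--Schwarz and $\sum_kw_k\le1$.
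\end{proof}

\section{Sample Complexity Analysis}

Say that $\cB$ has \emph{size $(\Gamma,r)$} if its restriction to any $n$ points lies in a union of $\Gamma$ affine subspaces of $\R^n$, each of dimension at most $r$. A finite class has size $(|\cB|,0)$.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $K\ge4/\eps$, $\alpha=1/(64T_*)$ and $\tau\le0.99\alpha$. Suppose that $p=\infty$ or $\log_2(1/\alpha)\le p\le T_*$, and that $\cB$ has size $(\Gamma,r)$. If
\[
n\ge\tilde O\left(\frac{T_*(m+r)\bar p+T_*\log\Gamma+\log(1/\delta)}{\eps^2}\right),
\]
then with probability $1-\delta$ the output of $\FB_p$ satisfies $\MC(\bar f)\le\eps$. For $|\cB|\le K^{O(1)}$ and constant $\delta$, the bound is $\tilde O(n_*)$.
\end{theorem}

Let $\cF_T$ be the set of predictors reachable from $f_0$ by $T$ updates, each followed by $\round_p$. The zero update is allowed, so this includes shorter sequences.

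\begin{lemma}[Size of the unrolled class]\label{lem:count}
On any points $x_1,\dots,x_n$, the vector $(\lfloor nKf(x_i)\rfloor)_{i\le n}$ takes at most $e^H$ values as $f$ ranges over $\cF_T$, where
\[
H=T\log\Gamma+\begin{cases}O\big(T(m+r)(p+\log(nK))\big)&\text{if }p<\infty,\\ O\big(T^2(m+r)\log(nK)\big)&\text{if }p=\infty.\end{cases}
\]
\end{lemma}

\begin{proof}
For each round, fix a subspace containing the test and a set of $m$ bins containing the support of $\theta$. There are at most $(\Gamma K^m)^T$ choices. Each round then has $m+r$ real parameters.

Let $p<\infty$. Given the numbers $f_{t-1}(x_i)$, the values in round $t$ before clipping are polynomials of degree at most $2$ in the parameters of that round. Comparing them with the multiples of $2^{-p-1}$ in $[0,1]$ determines the numbers $f_t(x_i)$. By Theorem~\ref{thm:warren} there are $O(n2^p)^{m+r}$ outcomes per round.

Let $p=\infty$. We maintain a partition of the parameters of the first $t$ rounds. On each part, every $f_t(x_i)$ is a fixed polynomial of degree at most $2$, and $\lfloor nKf_t(x_i)\rfloor$ is constant. On a part at time $t-1$ all bins are fixed. So the values in round $t$ before clipping are polynomials of degree at most $2$ in $t(m+r)$ variables. Refine the part by comparing them with the multiples of $1/(nK)$ in $[0,1]$. This fixes which values are clipped and restores the invariant. It multiplies the number of parts by $O(n^2K)^{t(m+r)}$. Take the product over $t\le T$.
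\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:insample}, the output lies in $\cF_T$ with $T=\lceil6400T_*\rceil$, and its in-sample error is at most $\sqrt{4K\alpha/m}=\eps/4$. Consider the functions
\[
(x,y)\mapsto\chi_{k(f(x))}\,b(x)(y-f(x)),\qquad \chi\in\{\pm1\}^K,\ b\in\cB,\ f\in\cF_T .
\]
They take values in $[-1,1]$. On any $n$ points, $\cB$ has a sup-norm cover of radius $1/n$ and size $\Gamma\cdot O(n)^r$. So by Lemma~\ref{lem:count} these functions have a cover of radius $2/n$ and log-size $H'=H+K+\log\Gamma+O(r\log n)$. By symmetrization, Massart's lemma and McDiarmid's inequality, with probability $1-\delta$ all their empirical means are within $O(\sqrt{(H'+\log(1/\delta))/n})$ of their expectations. Since $K\le mT_*$, this is at most $\eps/2$ for the stated $n$. Maximizing over $\chi$ gives population error at most $3\eps/4$ before discretization, which adds at most $1/K\le\eps/4$.
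\end{proof}

\section{Necessity of Rounding Between Rounds}

From now on $4/\eps\le K\le\eps^{-10}$ and $\Lambda=\lceil\ln K\rceil$. Asymptotic notation refers to $\eps\to0$ and is uniform in all other parameters.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $1\le m\le K$ and $\Lambda^{12}\le p\le\infty$. There are a finitely supported distribution with labels in $\{0,1\}$, a class of at most $T_*$ tests, an initial predictor, and a sample size $n\ge n_*/(2\Lambda^{21})$ such that the following holds with probability $1-o(1)$. For every exact oracle and all $0\le\tau<\alpha$, the predictor $f_0$ and every accepted iterate $f_t$ of $\FB_p$ have multicalibration error greater than $\eps$ after discretization.
\end{theorem}

We first describe a state from which the algorithm must overfit. We then build an instance that leads it to that state.

Call the points of the finite domain \emph{cells}. A cell $x$ has sample count $n_x$ and mean sample label $\bar y_x$. Its \emph{excess} under $f$ is $(n_x/n)(f(x)-\bar y_x)^2$. The gain of any change of predictor is a sum over cells, and each cell contributes at most its excess.

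\subsection{When the bins reveal the signs of the noise, multicalibration fails}

Put $\sigma=\eps\Lambda^2$ and $\rho=2\Lambda\sigma$. An \emph{anchor} is an even multiple of $1/K$ that lies within $\eps$ of a point of $30\rho\mathbb Z\cap[\frac12-\frac1\Lambda,\frac12+\frac1\Lambda]$. There are $\Omega(K/\Lambda^4)$ anchors, and all equal $\frac12+o(1)$. The \emph{lower side} of an anchor $a$ is the bin $[a-1/K,a)$, and its \emph{upper side} is $[a,a+1/K)$. Different anchors have disjoint sides. A cell is \emph{on} a side if its prediction lies there.

\begin{definition}[Memory]\label{def:memory}
Fix $M\le K/\Lambda^5$ anchors and integers $U,J$ such that $N=MUJ^2$ tends to infinity and is $K^{O(1)}$. The memory consists of the cells $x=(a,u,w,j)$, where $a$ is one of these anchors, $u\in[U]$ and $w,j\in[J]$. Each has mass $1/(4N)$ and label $\mathrm{Ber}(a)$. The sample size is $n=\lceil4N/\sigma^2\rceil$.

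We call $u$ the \emph{batch} and $j$ the \emph{layer} of $x$. The $J$ cells sharing $(a,u,w)$ form a \emph{word}. A \emph{box} is a set in which $a$ is fixed and each of $u,w,j$ ranges over an interval.
\end{definition}

For a cell $x$ attached to anchor $a$, let $R_x=n_x(\bar y_x-a)$. For a set $E$ of cells, let $n_E$ and $R_E$ be the corresponding sums. Let $\mem$ be the indicator of the memory.

\begin{claim}\label{claim:typical}
With probability $1-o(1)$, every memory cell has $n_x=(1+o(1))/\sigma^2$, every box has $|R_E|\le\Lambda\sqrt{n_E}$, and at least $N/10$ memory cells have $R_x\le-1/(2\sigma)$.
\end{claim}

\begin{proof}
There are $K^{O(1)}$ boxes, and $1/\sigma^2=K^{\Omega(1)}$. The first two statements follow from the Chernoff and Hoeffding bounds and a union bound. Given such counts, the $R_x$ are independent centered binomials with standard deviation $(1+o(1))/(2\sigma)$. By the Berry--Esseen theorem, each is at most $-1/(2\sigma)$ with probability at least $0.15$. Hoeffding's inequality gives the third statement.
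\end{proof}

We condition on this event. Then $|\bar y_x-a|\le(1+o(1))\rho/2$ on the memory. Suppose also that the predictions on a box $E$ are within $\gamma$ of $a$, and that an update adds the same amount to each before clipping. The new predictions are then within $\gamma$ of a constant, so
\begin{equation}\label{eq:box}
\text{the gain on }E\text{ is at most }\ \frac{R_E^2}{n\,n_E}+O(\gamma)\le\frac{\Lambda^2}{n}+O(\gamma).
\end{equation}

\begin{lemma}\label{lem:expose}
Let $\mem\in\cB$ and $M\le m$. Suppose that under $f$ every memory cell is within $o(\sigma^2)$ of its anchor, is on the upper side if $R_x<0$, and is on the lower side if $R_x>0$. Suppose that all other cells have total excess $o(\sigma^2)$. Then some update at $f$ gains at least $\sigma^2/2000$. Moreover, every $g:\cX\to[0,1]$ with $L_D(g)\le L_D(f)-\sigma^2/4000$ has $\MC(\bar g)>\eps$.
\end{lemma}

\begin{proof}
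Use $\mem$ with coefficient $-\sigma/20$ on the $M$ upper sides. By Claim~\ref{claim:typical} the gain is at least
\[
\frac1n\left(\frac{\sigma}{10}\cdot\frac N{10}\cdot\frac1{2\sigma}-(1+o(1))\frac{N}{400}\right)-o(\sigma^2)=(1-o(1))\frac{\sigma^2}{1600}.
\]

For the second statement, put $\Delta_x=|g(x)-a|$ on the memory. All but $o(\sigma^2)$ of the gain of $g$ comes from the memory. Hence $\sum_x(n_x/n)(2\rho\Delta_x-\Delta_x^2)\ge\sigma^2/5000$. Since $n_x/n=(1+o(1))/(4N)$,
\begin{equation}\label{eq:spread}
\frac1{4N}\sum_x\left(3\rho\Delta_x-\frac{\Delta_x^2}2\right)\ge\frac{\sigma^2}{5000}.
\end{equation}
Let $\varphi(v)\in\{\pm1\}$ be the sign of $v$ minus the nearest point of $30\rho\mathbb Z$, with ties broken arbitrarily. For $v=\bar g(x)$ we have $|v-g(x)|\le\eps/4$, and we claim that
\[
\varphi(v)(v-a)\ge\Delta_x-\frac{\Delta_x^2}{6\rho}-3\eps .
\]
If $\Delta_x\le12\rho$, then $v$ and $a$ have the same nearest lattice point $c$. The left side is then at least $|v-c|-\eps\ge\Delta_x-3\eps$. If $\Delta_x>12\rho$, the left side is at least $-\Delta_x-\eps$, and the right side is at most $-\Delta_x-3\eps$. This proves the claim. Summing it and using \eqref{eq:spread},
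\[
\MC(\bar g)\ge\E_{\cD}\left[\mem\,\varphi(\bar g)(\bar g-y)\right]\ge\frac{\sigma^2}{15000\rho}-\eps=\frac{\eps\Lambda}{30000}-\eps>\eps.\qedhere
\]
\end{proof}

\subsection{The hard instance}

We use the memory with
\[
M=\min\{m,\lfloor K/\Lambda^5\rfloor\},\qquad J=\lfloor\bar p/\Lambda^6\rfloor,\qquad U=\lfloor T_*/(J\Lambda^6)\rfloor .
\]
Then $J\ge\Lambda^6$, $\ T_*/(2\Lambda^6)\le UJ\le T_*/\Lambda^6$ and $M\ge m/(2\Lambda^5)$. It follows that $n\ge n_*/(2\Lambda^{21})$. Set
\[
L=\Lambda^3,\quad Q=2^L,\quad s=Q^{-J-2},\quad\kappa=K\cdot(2\Lambda^2)!,\quad T=2UJ(L+1)+1,\quad\mu=\frac{\Lambda}{MT_*}.
\]
Each of $K,n,T,1/\mu$ and $\kappa$ is $Q^{o(1)}$, and $2^{-p}\le s^4$. Direct substitution also gives
\begin{equation}\label{eq:small}
\frac{J\Lambda^2}{n}=O(\eps^2\Lambda^{11}\mu)=o(\mu),\qquad
\frac{MT\Lambda^2}{n}=O\!\left(\frac{\sigma^2\Lambda^5}{J}\right)=o(\sigma^2),\qquad
M\mu\le\Lambda\eps^2=o(\sigma^2).
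\end{equation}

We next prescribe how far each memory cell should move in each round. For $x=(a,u,w,j)$, define the unit
\[
e_x=\frac{s^2Q^{-j}}{\kappa(1-a)^2}.
\]

\begin{definition}[Schedule]\label{def:schedule}
The functions $h_1,\dots,h_T$ on the memory are zero except as follows. For each batch $u=1,\dots,U$ in turn, and for all anchors at once, there are two phases.
\begin{itemize}
\item \emph{Load.} For $w=1,\dots,J$, an odd round has $h_t(x)=sQ^{-j}$ on the word $(a,u,w)$. It is followed by an even round with $h_t=0$.
\item \emph{Reduce.} For $i=1,\dots,LJ$, an odd round and the next even round both have $h_t(x)=2^{L-i}e_x$ on the cells of batch $u$ with $Lj\ge i$.
\end{itemize}
The last round $T$ is odd, and has $h_T(x)=Q^{1-j}e_x/2$ on the whole memory.
\end{definition}

Thus $0\le h_t\le s/Q$. For a fixed round and anchor, the nonzero values of $h_t$ depend only on the layer, and they shrink by a factor of at least $2$ from each layer to the next.

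For odd $t$ put $d_t=1$ and $y_t=1$, and call the lower sides \emph{active}. For even $t$ put $d_t=-1$ and $y_t=0$, and call the upper sides active. Round $t$ is meant to add about $d_th_t(x)$ to the memory cells on active sides, and to leave the others almost fixed.

\begin{example}\label{ex:main}
The domain consists of the memory and the following cells.
\begin{itemize}
\item For each of the $M$ anchors $a$, there are \emph{clocks} $Z_1,\dots,Z_{T+1}$, \emph{pins} $P_1,\dots,P_T$, and \emph{guards} $G_1,\dots,G_T$ and $H_1,\dots,H_T$. They are described in the table, with one exception: $Z_1$ starts at $a-s^3$.
\item For each of the first $\lfloor K/2\rfloor$ bins there is a \emph{decoy}. Its initial prediction is the midpoint $v$ of the bin, and its label is $\mathrm{Ber}(v+5\eps)$. The decoys share mass $1/4$ equally.
\item One last cell has the remaining mass, label $0$ and initial prediction $0$.
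\end{itemize}
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|c|c|c|l}
\text{cell}&\text{mass}&\text{label}&\finit&\text{test values}\\\hline
Z_t&\mu&y_t&a+d_ts^3&b_t=2(y_t-a),\quad b_{t-1}=d_{t-1}s\\
P_t&\Lambda^2/n&y_t&a-d_ts^3&b_t=y_t-a\\
G_t&\mu&\mathrm{Ber}(a)&a-d_ts^3&b_t=d_ts\\
H_t&\mu&\mathrm{Ber}(a)&a+d_ts^3&b_t=1/s\\
x=(a,u,w,j)&1/(4N)&\mathrm{Ber}(a)&a-sQ^{-j}+e_xQ^{-J}/2&b_t=d_th_t(x)
\end{array}
\]
The functions $b_1,\dots,b_T$ are zero where the table gives no value. The class $\cB$ consists of $sb_1,\dots,sb_T$, the test $\mem$, and the indicator $\dec$ of the decoys.
\end{example}

Since $T=O(T_*/\Lambda^3)$, we have $|\cB|\le T_*$, and the clocks, pins and guards have total mass $o(1)$. The factor $s$ puts the tests in $[-1,1]$. It does not change the set of updates, so we state all coefficients relative to $b_t$.

Each kind of cell has one job. The clock $Z_t$ makes $b_t$ the best test in round $t$. That round pushes $Z_{t+1}$ across the anchor, away from the guard $H_{t+1}$ that was blocking it. Clipping stops $Z_t$ at its label, so the clock has no effect on the precise coefficient. The coefficient is set by the pin, whose sample count is small enough to divide $\kappa/K$. The guard $G_t$ keeps $b_t$ from profiting too much from $Z_{t+1}$. The decoys keep the early iterates miscalibrated.

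As in Claim~\ref{claim:typical}, the following also hold with probability $1-o(1)$, and we condition on them. Every pin has count in $[1,2\Lambda^2]$. Every clock, guard and decoy has count $1+o(1)$ times its mean. Every guard and decoy has $|\bar y_x-\E[y\mid x]|\le\Lambda/\sqrt{n_x}$. For decoys this is at most $\eps$, because $n/K=\tilde\Omega(\eps^{-4})$. So each decoy starts with excess $O(\eps^2/K)$. Each pin always has excess at most $2\Lambda^2/n$.

\subsection{When the oracle is exact, it follows the schedule}

\begin{definition}
A predictor is \emph{ready for round $t$} if the following hold at every anchor.
\begin{enumerate}
\item[(R1)] Each $Z_r$ with $r<t$ is predicted exactly. The clock $Z_t$ is on the active side of round $t$, within $2s$ of $a$. If $t>1$, it has the same prediction as $G_{t-1}$.
\item[(R2)] The decoys, and the cells $Z_{r+1},P_r,G_r,H_r$ with $r\ge t$, have the same predictions as under $f_0$.
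\item[(R3)] Every guard has excess at most $\Lambda^2/n+O(s)$.
\item[(R4)] Every memory cell is within $s$ of $a$. Outside one batch, called the current batch, all are on the lower side. In each word, the layers on the upper side form a suffix of $[J]$, possibly empty.
\end{enumerate}
\end{definition}

Since $2^{-p}\le s^4$, the initial rounding moves no cell across an anchor. So $f_0$ is ready for round $1$.

\begin{claim}\label{claim:memory}
Under \textup{(R4)}, every update gains at most $o(\mu)$ on the memory cells of any one anchor.
\end{claim}

\begin{proof}
By \eqref{eq:small} it is enough to bound the gain by $O(J\Lambda^2/n)$. For $\mem$, the cells split into at most $2J+2$ boxes, each on a single side, and \eqref{eq:box} applies. For $b_r$, the support outside the current batch splits into at most $2J$ boxes on which $b_r$ is constant. These are all on the lower side, so \eqref{eq:box} applies again.

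It remains to treat $b_r$ on the current batch. Fix one side, with coefficient $\theta$. A cell that moves a distance $\Delta$ gains at most $(n_x/n)(2\rho\Delta-\Delta^2)$. This is nonpositive if $|\theta|h_r(x)\ge2\rho$, whether or not the cell is clipped. Over the remaining layers, the values $|\theta|h_r$ sum to at most $4\rho$, because they decrease geometrically. Each layer of the batch has $J$ cells of empirical mass $O(1/N)$. So the gain is $O(J\rho^2/N)=O(J\Lambda^2/n)$.
\end{proof}

\begin{claim}\label{claim:choice}
If $f_{t-1}$ is ready for round $t\le T$, every exact oracle chooses the test $b_t$.
\end{claim}

\begin{proof}
Use $b_t$ with coefficient $1$ on the $M\le m$ active sides. This sends each $Z_t$ to its label, improves each $P_t$, and moves every other cell by at most $s$. It gains at least $(1/4-o(1))M\mu$.

The test $\mem$ gains $o(M\mu)$ by Claim~\ref{claim:memory}. The test $\dec$ moves at most $m$ decoys, so it gains $O(m\eps^2/K)=O(1/T_*)=o(M\mu)$.

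Now consider $b_r$ with $r\ne t$, at one anchor. The memory and $P_r$ contribute $o(\mu)$. The other cells in its support form two pairs.

\emph{The pair $G_r,Z_{r+1}$.} If $r<t-1$, their total excess is $o(\mu)$. Otherwise they have the same prediction and the same test value, so they move together. Their empirical mass is $(2+o(1))\mu$, and their joint mean label is at distance $1/4+o(1)$ from their prediction. So they gain at most $(1/8+o(1))\mu$.

\emph{The pair $Z_r,H_r$.} If $r<t$, their total excess is $o(\mu)$. If $r>t$, they share a bin, with some coefficient $\theta$. If $|\theta|<s$, the clock moves by $O(s)$ and the pair gains $o(\mu)$. If $|\theta|\ge s$, the guard is clipped to $0$ or $1$ and loses $(1/4+o(1))\mu$. This cancels the whole excess of the clock, up to $o(\mu)$.

Hence $b_r$ gains at most $(1/8+o(1))M\mu$.
\end{proof}

\begin{lemma}[One round]\label{lem:round}
Let $f_{t-1}$ be ready for round $t\le T$, and let the oracle be exact. Fix an anchor. Let $E$ consist of $G_t$, $Z_{t+1}$ and the memory cells on the active side. The coefficient on the active side is
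\begin{equation}\label{eq:theta}
\theta=1+\frac{\sum_{x\in E}b_t(x)R_x}{n_{P_t}(y_t-a)^2}+O(ns^2)=1+O(ns).
\end{equation}
The coefficient on the other side has absolute value less than $s$. The predictor $f_t$ satisfies \textup{(R1)--(R3)} for round $t+1$.
\end{lemma}

\begin{proof}
By Claim~\ref{claim:choice} the test is $b_t$. Its support lies in the $2M$ sides, and the gain is a sum of separate terms for these bins.

On an inactive side the support consists of $H_t$ and memory cells, so the gain there is at most $o(\mu)$. A coefficient of absolute value at least $s$ clips $H_t$ and makes that gain negative. An optimal update never does this, since it could use $0$ instead. Each active side offers gain at least $(1/4-o(1))\mu$, and $M\le m$. So an optimal update uses every active side, with an optimal coefficient.

Let $\Phi(\theta)=\Phi_Z(\theta)+\Phi_P(\theta)+\Phi_E(\theta)$ be the sum of the squared errors of the sample points in $Z_t$, $P_t$ and $E$, when the active coefficient is $\theta$. Because of clipping, $\Phi_Z(\theta)=0$ for $\theta\ge3/4$. For the same reason, there is a $\theta_0=1+O(s^3)$ such that
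\[
\Phi_P(\theta)=n_{P_t}(y_t-a)^2\max\{\theta_0-\theta,0\}^2\qquad\text{for all }\theta\ge0 .
\]
In particular $\Phi(1)=\Phi_E(0)+O(ns)$. We locate the minimizer by considering three ranges.

If $\theta\le0$, then $\Phi_Z(\theta)\ge(1/4-o(1))\mu n$. Also $\Phi_E(\theta)\ge\Phi_E(0)-(1/8+o(1))\mu n$, by Claim~\ref{claim:memory} and the calculation for the first pair in Claim~\ref{claim:choice}. Hence $\Phi(\theta)>\Phi(1)$.

If $\theta\ge1/(4s)$, the pair $G_t,Z_{t+1}$ moves by at least $1/4$, away from its joint mean label. This costs $\Omega(\mu n)$, and the memory recovers only $o(\mu n)$. Again $\Phi(\theta)>\Phi(1)$.

If $0\le\theta\le1/(4s)$, no cell of $E$ is clipped. On $E$ we have $|b_t|\le s$ and $|f_{t-1}-a|\le s$, so
\[
\Phi_E'(\theta)=-2\sum_{x\in E}b_t(x)R_x+2\theta\sum_{x\in E}n_xb_t(x)^2+O(ns^2).
\]
In the first sum, $Z_{t+1}$ contributes $-(1/2+o(1))s\mu n$. The guard contributes $O(s\Lambda\sqrt{\mu n})$ and the memory $O(sn/Q)$, which are both of smaller order. So $\Phi_E'>0$ throughout this range. This excludes $\theta>\theta_0$. It also excludes $\theta\le3/4$, where $\Phi_P=\Omega(1)$. On $[3/4,\theta_0]$ the function $\Phi$ is a convex quadratic whose derivative changes sign. Solving $\Phi'(\theta)=0$ gives \eqref{eq:theta}.

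After the update, $Z_t$ is at its label. Both $G_t$ and $Z_{t+1}$ are at the same point $a+(1+o(1))d_ts$, which is on the active side of round $t+1$. Cells outside the support do not move, since they are already rounded. This gives (R1) and (R2). The excess of $G_t$ changes by $O(s)$. The excess of $H_t$ grows by at most $O(s)$, because the gain in its bin is nonnegative and the other cells there move by at most $s^2$. Each guard is moved in only one scheduled round, so (R3) follows.
\end{proof}

\subsection{When the schedule ends, the bins reveal the signs}

\begin{lemma}\label{lem:extract}
With an exact oracle, $f_{t-1}$ is ready for round $t$ for every $t\le T$ that the run reaches. Under $f_T$, every memory cell is within $s$ of its anchor, is on the upper side if $R_x<0$, and is on the lower side if $R_x>0$.
\end{lemma}

\begin{proof}
We use induction on $t$. Lemma~\ref{lem:round} maintains (R1)--(R3), so we only need to follow the memory. A word does not move before it is loaded. From then on, call $(f_t(x)-a)/e_x$ the \emph{register} of $x$. Its sign determines the side of $x$. One rounding changes it by at most $s^4/e_x=O(\kappa s)$.

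\emph{Loading.} Suppose a word is loaded in round $t$. Let $R_1,\dots,R_J$ be the sums $R_x$ of its cells, and let $R_0=R_{G_t}+R_{Z_{t+1}}$, which is negative. Put $X_i=\kappa R_i/n_{P_t}$. Labels are binary and $Ka$ is an integer, so $KR_i$ is an integer. Also $n_{P_t}$ divides $(2\Lambda^2)!$. Hence $X_i$ is an integer, and $|X_i|\le\kappa n<Q/8$.

The round adds $\theta sQ^{-j}$ to the cell in layer $j$. The leading $1$ in \eqref{eq:theta} cancels the offset $-sQ^{-j}$ in $\finit$. So every cell of the word now has register $X+O(\kappa ns)$, where
\[
X=\sum_{i=0}^JX_iQ^{-i}+\frac{Q^{-J}}2\in(-Q,0).
\]

\emph{Errors.} Define the \emph{ideal} register to start at $X$. In each later round it changes by exactly $d_th_t(x)/e_x$ if its sign corresponds to the active side, and otherwise it stays fixed. These changes are multiples of $Q^{-J}$ of size at most $Q$. So the ideal register is always an odd multiple of $Q^{-J}/2$. While the true and ideal registers have the same sign, Lemma~\ref{lem:round} shows that a round increases their difference by $O(Qns+\kappa s)$. The total difference is therefore
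\[
O(TQ\kappa ns)=Q^{-J-1+o(1)}<Q^{-J}/2,
\]
and the two signs always agree.

\emph{Reducing.} Before step $i$ of the reduce phase, the ideal register of a participating cell lies in $(-2^{L-i+1},0)$. The odd round adds $2^{L-i}$. The even round subtracts it again if the result is positive. So after step $i$ it is the representative of $X$ modulo $2^{L-i}$ in $(-2^{L-i},0)$. The participating cells of a word form a suffix and share one ideal register, and all other cells are on the lower side. Ideal registers stay in $(-Q,Q)$. This proves (R4).

\emph{The last round.} A cell in layer $j$ stops after step $Lj$. It then holds the representative of $X$ modulo $Q^{1-j}$ in $(-Q^{1-j},0)$. Let
\[
Y=\sum_{i=j}^JX_iQ^{-i}+\frac{Q^{-J}}2 .
\]
Then $Y\equiv X$ modulo $Q^{1-j}$ and $|Y|<Q^{1-j}/2$. If $X_j\ne0$, then $Y$ has the sign of $X_j$, which is that of $R_j$. So the ideal register is $Y>-Q^{1-j}/2$ if $R_j<0$, and it is $Y-Q^{1-j}<-Q^{1-j}/2$ if $R_j>0$. Round $T$ adds $Q^{1-j}/2$, which makes it positive in the first case and leaves it negative in the second.
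\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use Example~\ref{ex:main}. For $t\le T$ the decoys have not moved, so
\[
\MC(\bar f_t)\ge\E_{\cD}\left[\dec\,(y-\bar f_t)\right]\ge\tfrac14\left(5\eps-\tfrac1K\right)>\eps .
\]
Under $f_T$, the decoys have total excess $O(\eps^2)$ and the clocks $Z_{T+1}$ have $O(M\mu)$. The pins and guards have $O(MT\Lambda^2/n)$, and the other cells outside the memory have none. By \eqref{eq:small} the sum is $o(\sigma^2)$. Together with Lemma~\ref{lem:extract}, this shows that Lemma~\ref{lem:expose} applies to $f_T$. The oracle is exact, so
\[
L_D(f_{T+1})\le L_D(f_T)-\sigma^2/2000+2^{-p}\le L_D(f_T)-\sigma^2/4000 .
\]
Every later accepted iterate has smaller loss still. By Lemma~\ref{lem:expose}, $\MC(\bar f_t)>\eps$ for every accepted $t>T$.
\end{proof}

\begin{remark}
Take the instance built for $p=\infty$. Its sample size is enough for Theorem~\ref{thm:upper} at $p=O(\log K)$. So with high probability there is one sample on which \FB\ fails at every iterate, while the same algorithm with $O(\log K)$-bit predictions succeeds.
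\end{remark}

\section{Optimal Guarantees for Decision Trees}

Let $\cB$ be the class of axis-aligned trees of depth at most $\ell$ on $[0,1]^q$, with leaf values in $[-1,1]$. Take $m=K$ and $p=\infty$, and let $\finit$ be such a tree with values in $[0,1]$. For any $\tau$-approximate oracle with $\tau<\alpha$, and a run of at most $T$ accepted updates, \cite[Section 7.5]{gl} proves error at most $\sqrt{\alpha+2\xi}+1/K$ from $\tilde O(T^2(q2^\ell+K)^2/\xi^2)$ samples. Error $\eps$ calls for $\alpha,\xi=O(\eps^2)$ and $K\ge1/\eps$, and $T$ can then be of order $\eps^{-2}$. This gives $\tilde O(\eps^{-10})$ when $q2^\ell=O(1/\eps)$.

\begin{theorem}[Decision trees]\label{thm:trees}
Let $K=\lceil4/\eps\rceil$ and $\alpha=\eps^2/64$.
\begin{enumerate}
\item For every $\tau\le0.99\alpha$ and every $\tau$-approximate oracle, $\tilde O(\eps^{-7}+2^\ell\eps^{-6}+\eps^{-2}\log(1/\delta))$ samples give $\MC(\bar f)\le\eps$ with probability $1-\delta$. The dimension $q$ enters only through logarithms.
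\item Let $q=4$, $\ 4K\le2^\ell<8K$ and $\tau=0.99\alpha$. There are a distribution with binary labels, an initial tree, a $\tau$-approximate oracle and a sample size $n=\tilde\Omega(\eps^{-7})$ for which $\MC(\bar f)>\eps$ with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
On $n$ points, each internal node has at most $q(n+1)$ distinct splits. So $\cB$ has size $((q(n+1))^{2^\ell},2^\ell)$, and the first part follows from Theorem~\ref{thm:upper}.

\emph{The instance.} Take the memory with $M=\lfloor K/\Lambda^5\rfloor$, $U=1$ and $J=\lfloor1/(\Lambda\eps^2)\rfloor$. Then $n=\tilde\Omega(\eps^{-7})$. For this proof set $T=4J+1$, $\ \mu=\alpha/(5K)$ and $s=n^{-2}$. Place the memory at $x_1=0$, and use the other three coordinates for $a$, $w$ and $j$. Its initial prediction is $a-s$.

Along the positive $x_1$-axis place $TK$ clocks, each with mass $\mu$ and initial prediction $1/3$. Their labels repeat the pattern $0,0,1$, and their total mass is $o(1)$. After them place one cell with the remaining mass, label $0$ and prediction $0$. Below a root that separates off the memory, each subtree can express any step function of one coordinate with at most $2K$ pieces. In particular, the initial predictor and $\mem$ are trees.

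\emph{The oracle.} In each of the first $T$ rounds, the oracle sends the next $K$ clocks to their labels. It does this with one subtree and coefficient $1$ on the bin of $1/3$. It uses the other subtree, and the coefficients on the sides of the anchors, to change the registers $z=(f(x)-a)/s$. These start at $-1$. Let $\beta_x=\1(R_x<0)$.
\begin{itemize}
\item For $w=1,\dots,J$, one round adds $\sum_j\beta_{(a,1,w,j)}2^{-j}$ to the word $(a,1,w)$, for every $a$.
\item For $i=1,\dots,J$ there are three rounds. The first adds $2^{-i}$ to all layers $j\ge i$. The second acts on layer $i$, subtracting $2$ on the upper sides and $4$ on the lower sides. The third subtracts $2^{-i}$ from the cells still on upper sides.
\item The last round adds $3$ to every memory cell.
\end{itemize}
In each case the memory subtree is the indicator of an interval in one coordinate. Before step $i$, the cells of a word in layers $j\ge i$ hold $-2^{1-i}+\sum_{j'\ge i}\beta_{j'}2^{-j'}$, where $\beta_{j'}$ is the bit of its cell in layer $j'$. So they cross the anchor exactly when $\beta_i=1$. It follows that after round $T$ a cell is on the upper side exactly when $\beta_x=1$. Before each of these rounds, the layers of a word on the upper side form a suffix.

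The oracle can read the round number from the clocks. On any other input, or if the prescribed answer is not $\tau$-approximate, it returns an arbitrary $\tau$-approximate answer.

\emph{The prescribed answers are valid and are accepted.} Condition on Claim~\ref{claim:typical}. By Bernstein's inequality we may also assume that every interval of $k$ clocks has count $(1+o(1))k\mu n$, and that the sum of $y-1/3$ over its sample points is at most $\frac23\mu n+\Lambda\sqrt{k\mu n}$ in absolute value. A leaf of any tree meets the unfinished clocks in an interval, and so gains at most $(4/9+o(1))\mu$ on them. There are fewer than $8K$ leaves, so the clocks yield at most $4K\mu=0.8\alpha$.

A leaf meets each word in an interval, which the bins split into at most two boxes. By \eqref{eq:box}, the memory yields $O(KMJ\Lambda^2/n)=\tilde O(\eps^3)$. So no update gains more than $\tau$. The prescribed update gains at least $(1/9-o(1))K\mu>\alpha/100=\alpha-\tau$. It is therefore $\tau$-approximate and is accepted.

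After round $T$ there is no excess outside the memory, and Lemma~\ref{lem:expose} applies. The next update gains at least $\sigma^2/2000-\tau\ge\sigma^2/4000>\alpha$, so it is accepted. By the same lemma, the output has error greater than $\eps$.
\end{proof}

\begin{remark}[Scope]
Theorem~\ref{thm:lower} uses an exact oracle, but its tests and initial predictor have very fine digits. Theorem~\ref{thm:trees} uses ordinary trees, but relies on the oracle's tolerance. We do not know the sample complexity for an exact oracle over trees or Boolean tests. For finite $p$ outside $[\Lambda^{12},T_*]$ we do not claim matching bounds. The lower bounds are asymptotic worst-case statements about $\cA_m$. They do not rule out better rates for other update classes or other discretization-free algorithms.
\end{remark}

\appendix
\section{Notation Reference}

\begin{center}
\begin{tabular}{ll}
\textbf{Notation}&\textbf{Meaning}\\\hline
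$K,\ m,\ p$&Number of bins, bins changed per update, and bits kept per prediction.\\
$T_*,\ \bar p,\ n_*$&Round budget, effective precision, and sample complexity; see \eqref{eq:nstar}.\\
$\alpha,\ \tau$&Stopping threshold and oracle tolerance.\\
$\Lambda$&$\lceil\ln K\rceil$.\\
$\sigma,\ \rho$&Typical scale of, and upper bound on, the sampling noise in a memory cell.\\
$M,\ U,\ J,\ N$&Numbers of anchors, batches, layers, and memory cells.\\
$n_x,\ R_x$&Sample count of a cell, and its label sum centered at the anchor.\\
$Q,\ s,\ \kappa,\ e_x$&Digit base, small scale, common denominator, and register unit.\\
$Z_t,\ P_t,\ G_t,\ H_t$&Clock, pin, and two guards of round $t$.\\
$\mu$&Mass of a clock or guard.\\
$d_t,\ y_t,\ h_t$&Direction, clock label, and scheduled memory step of round $t$.
\end{tabular}
\end{center}

\end{document}
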